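# Online Parcel Consolidation with Content-Dependent Delays: Bounds Additive in the Backlog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2024) model parcel consolidation at Cainiao as online allocation with delayed feedback. For $N$ i.i.d. requests with average delay $\bar d$, they bound the expected optimality gap and constraint violation by $O(\sqrt{\bar dN})$. For a fixed number $m$ of constraints, we improve both bounds to $O(\sqrt N+\sigma)$, where $\sigma$ is a known bound on the number of simultaneously pending requests. Delays may depend adversarially on the contents of requests and on past decisions. As in the earlier analysis, the data are bounded, the horizon is known, and an optimal dual price exists. The new algorithm also stores the options of every finalized request. We show that its rate is optimal among policies that learn from a request only after it is finalized. When resource use is bounded in the $\ell_1$ norm, the optimal price is bounded in the Euclidean norm, and $\sigma\ge\sqrt{mN\log 2m}$, we also determine the dependence on $m$: the minimax loss has order $\sigma\sqrt{\min\{m,\log(eN/\sigma)\}}$.

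**Keywords:** shipment consolidation • online linear programming • delayed feedback • minimax regret

## Introduction

A cross-border logistics provider can save money by shipping several parcels of one consumer together. In the system described by Chen et al. (2024), dual prices balance these savings against targets for on-time delivery. A consolidation decision remains provisional while further parcels may arrive, and it affects the prices only after it has been *fixed*. The main theorem of that paper (Theorems A.1 and A.2 there) shows that delayed dual gradient descent has expected optimality gap and constraint violation $O(\sqrt{\bar dN})$.

We measure delay by the *backlog*, the number of decisions that have been made but not fixed. If $s$ decisions are pending at once, their delays are at least $1,2,\dots,s$. The backlog is therefore at most $\sqrt{2\bar dN}$, and also at most the largest delay. Hence a bound of order $\sqrt N+\sigma$ recovers the earlier rate for every $\bar d\ge1$. It can be much smaller, as Table 1 illustrates.

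**Table 1.** Orders of the Bounds When Every Delay Equals $d$ and $m$ Is Fixed

| Delay $d$ | Chen et al. (2024) | This paper |
|---|---|---|
| $N^{1/4}$ | $N^{5/8}$ | $N^{1/2}$ |
| $N^{1/2}$ | $N^{3/4}$ | $N^{1/2}$ |
| $N^{3/4}$ | $N^{7/8}$ | $N^{3/4}$ |

The main difficulty is that the waiting time of a decision can depend on the parcels involved. The proof of Chen et al. (2024) tolerates such dependence, and we retain this generality. The fixed requests then form a biased sample. After $i$ rounds, a class of consumers with probability of order $\sigma/i$ can be missing altogether. Adding these errors over the horizon gives $\sigma\log(eN/\sigma)$, which turns out not to be the right order in any dimension.

Our contributions, all under Assumption 1 below, are the following.

- **Upper bound.** We give an algorithm whose expected gap and violation are $O(\sqrt N+\sigma)$ for fixed $m$. It changes its price $O(\log N)$ times. It needs no nondegeneracy condition, no bound on individual delays or on the number of options, and no knowledge of the optimal price.
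- **Lower bounds.** We prove that this rate is optimal for policies that do not learn from pending requests. For $\sigma\ge\sqrt{mN\log 2m}$, with the normalization in the abstract, the bounds match in $m$ as well. We also show that no constant step size gives the new rate for the earlier algorithm.

The *Related Literature* section places these results among earlier ones. The *Solution Approach* section defines the model and the algorithm, and the *Results* section states the guarantees and their limits. The proofs follow the *Conclusion*, in Appendices A and B.

## Related Literature

Two lines of work concern the problem itself, and a third supplies the main tool.

### Online Linear Programming

Agrawal et al. (2014) recompute dual prices at geometrically spaced times, and Li and Ye (2022) adjust the recomputation for the resources already used. We use both ideas. Balseiro et al. (2020) and Li et al. (2023) obtain $O(\sqrt N)$ bounds by dual first-order methods. Chiefari et al. (2026) treat constraints of both signs with an unknown feasibility margin. Xu et al. (2024) study batching, in which the decision maker benefits from postponing decisions. Bedi and Rajawat (2017) analyze dual descent with stale gradients. The closest result to ours is that of Chen et al. (2024).

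Our setting combines two features. (1) An adversary chooses which past requests are unavailable after seeing their contents. (2) The distribution may be degenerate, so a small estimation error can move the optimal price by a large amount. We know of no earlier bound of order $\sqrt N+\sigma$ in this setting.

### Learning with Delayed Feedback

For adversarial convex losses, the optimal regret has order $\sqrt{N+\bar dN}$ (Quanrud and Khashabi 2015, Ryabchenko et al. 2026). Wang et al. (2021) add long-term constraints. With strong convexity, Qiu et al. (2025) obtain a delay term of order $\min\{\sigma\log N,\sqrt{\bar dN}\}$. For stochastic problems, Joulani et al. (2013) obtain a penalty additive in the largest backlog, using independence between delays and outcomes. Lancewicki et al. (2021) allow reward-dependent delays in bandits and give bounds in terms of delay quantiles.

In comparison, (1) we need neither curvature nor independent delays, (2) we control constraint violation along with regret, and (3) our delay term has no logarithmic factor for fixed $m$.

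### Convex Body Chasing and Related Tools

Our reference price is a version of the Steiner point, used for chasing convex bodies by Bubeck et al. (2020) and extended to functions by Sellke (2020). We define it through Laplace perturbations, as in Kalai and Vempala (2005). Laplace smoothing also appears in the preprint *Chasing Nested Convex Bodies Optimally* (2026). Cai et al. (2026) and Gupta et al. (2026) prove horizon-free regret bounds for a cutting-plane game in which each cut is observed exactly. Here a new cut is known only up to an error comparable to its size.

The proof of Lemma A.1 is the contact-set argument of Alexandrov, Bakelman, and Pucci. A similar comparison of Jacobians underlies objective perturbation (Chaudhuri et al. 2011). We also use the Moreau and Pasch–Hausdorff envelopes (Rockafellar and Wets 1998) and offset symmetrization (Liang et al. 2015).

## Solution Approach

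The algorithm has three modules. A statistical module estimates the dual function from fixed requests. A reference price module selects a target price. An online optimization module finds a price near that target with small estimated imbalance.

### Model

Request $i\in\{1,\dots,N\}$ is a finite nonempty *menu* $\omega_i$ of options $(v,a)\in\mathbb R\times\mathbb R^m$, where $v$ is the gain and $a$ is the net resource use. The offline problem is

$$
Q^*=\max\Big\{\sum_{i=1}^N v_i:\ \sum_{i=1}^N a_i\le0,\ (v_i,a_i)\in\omega_i\Big\}. \tag{1}
$$

This is Problem (A.3) of Chen et al. (2024), with their vector $\boldsymbol\rho$ subtracted from every column. In parcel consolidation, an option is a partition of one consumer's parcels together with shipping methods, and $a$ lists the shortfalls against the on-time targets.

In round $i$, the policy sees $\omega_i$ and selects an option $(v_i,a_i)$. An adversary, who knows everything that has happened so far, then fixes any subset of the pending requests, possibly including request $i$. A policy may use the round number, the current menu, its own randomness, and the full records of fixed requests. It may not use the menus or decisions of earlier requests that are still pending. Define

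$$
\mathrm{Gap}=Q^*-\sum_i v_i,\qquad \mathrm{Vio}=\Big\|\Big(\sum_i a_i\Big)^+\Big\|_2,\qquad \phi_\omega(\mu)=\max_{(v,a)\in\omega}\{v-\langle a,\mu\rangle\}.
$$

**Assumption 1.**

(a) *Each menu is drawn from an unknown distribution $\mathcal P$, independently of the past. Gains are bounded, and every option has $\|a\|_1\le G$.*

(b) *Problem (1) is feasible, and $\mathrm{OPT}=\min_{\mu\ge0}\mathbb E\phi_\omega(\mu)$ is attained at some $\mu^*$.*

(c) *At most $\sigma\in\{1,\dots,N\}$ requests are pending at the end of any round. The values $N$, $G$, and $\sigma$ are known.*

Parts (a) and (b) are the conditions used by Chen et al. (2024), up to the choice of norm. Part (c) replaces their knowledge of $N$ and $\bar d$.

Given a parameter $\eta>0$, we divide all resource vectors by $G$ and all gains by $\eta G^2$. The algorithm is described in these units. For a sufficiently large absolute constant $C_0$, set

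$$
\theta=\big\lceil\sigma+C_0\sqrt{mN\log 2m}\,\big\rceil,\quad \delta=\theta^2/N,\quad r=480\,\theta,\quad \tau=50r,\quad n_k=8^k\theta .
$$

If $\theta\le N/20$, let $K$ be the largest integer with $n_K\le N/20$. Epoch $k\in\{0,\dots,K\}$ has $n_k$ rounds. Epoch $K+1$ consists of the remaining $M$ rounds, so that $18n_K\le M\le160n_K$.

### Statistical Module

For a price $\mu$, let $(\beta_\omega(\mu),\alpha_\omega(\mu))$ be the unique maximizer in

$$
\psi_\omega(\mu)=\max_{(v,a)\in\operatorname{conv}\omega}\Big\{v-\langle a,\mu\rangle-\frac\delta2\|a\|_2^2\Big\}. \tag{2}
$$

To *respond to* $\mu$ means to draw an option of the current menu at random, with this maximizer as its mean. The function $\psi_\omega$ is convex, with gradient $-\alpha_\omega$.

Let $h(\mu)=\|\mu\|_2^2/(2N)$ for $\mu\ge0$, and $h(\mu)=+\infty$ otherwise. Let $I_k$ be the set of requests of epoch $k-1$ that are fixed when epoch $k$ begins. The module returns

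$$
\hat f_k=h+\frac1{n_{k-1}}\sum_{i\in I_k}\psi_{\omega_i},\qquad
\hat\alpha_k=\frac1{n_{k-1}}\sum_{i\in I_k}\alpha_{\omega_i},\qquad
\hat z_k=\sum_{i\text{ fixed before epoch }k}a_i-\sum_{j<k}n_j\nu_j ,
$$

where the subgradients $\nu_j$ are recorded by Algorithm 1. The vector $\hat z_k$ estimates the accumulated imbalance.

### Reference Price Module

Let $\xi\in\mathbb R^m$ have density proportional to $\exp(-\|\xi\|_1/\tau)$. For a Lipschitz function $\Phi$ on $\mathbb R^m$, not necessarily convex, put

$$
V_\Phi(\zeta)=\max_{u\in\mathbb R^m}\Big\{\langle\zeta,u\rangle-\tfrac12\|u\|_2^2-\Phi(u)\Big\},\qquad W_\Phi(z)=\mathbb E\,V_\Phi(z+\xi).
$$

We penalize a price to the extent that the data show it to be suboptimal, after allowing for estimation error:

$$
D_k(u)=\sup\Big\{\Big(\langle\hat\ell,u-\mu\rangle-\frac r8\|u-\mu\|_\infty\Big)^+:\ \mu\ge0,\ \hat\ell\in n_k\partial\hat f_k(\mu),\ \|\hat\ell\|_1\le\frac{9r}8\Big\}.
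$$

By strong convexity, the pairs $(\mu,\hat\ell)$ form a nonempty bounded set, so $D_k$ is finite and Lipschitz. With $\Psi_k=3\sum_{j=1}^k4^{k-j}D_j$, the reference price is

$$
x_k=\begin{cases}\nabla W_{\Psi_k}(\hat z_k)&\text{if }m\le K,\\ \hat z_k&\text{if }m>K.\end{cases} \tag{3}
$$

### Online Optimization Module

The learning epochs limit the imbalance that they create. The last epoch corrects what has accumulated.

**Algorithm 1** (Backlog-Robust Pricing)

1. If $\theta>N/20$, respond to the price $0$ in all rounds and stop.
2. Set $x_0=\mu_0=\nu_0=0$, and respond to $\mu_0$ in epoch $0$.
3. For $k=1,\dots,K$, compute $x_k$ by (3), and respond in epoch $k$ to
$$\mu_k=\arg\min_\mu\Big\{n_k\hat f_k(\mu)+\frac r2\|\mu-x_k\|_\infty\Big\}.$$
At the start of the epoch, record a vector $\nu_k\in\partial h(\mu_k)$ that certifies optimality. That is, $\hat\ell_k=n_k(\nu_k-\hat\alpha_k(\mu_k))$ satisfies
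$$\|\hat\ell_k\|_1\le\frac r2,\qquad\langle\hat\ell_k,x_k-\mu_k\rangle=\frac r2\|x_k-\mu_k\|_\infty. \tag{4}$$
4. In epoch $K+1$, respond to $\mu_{K+1}=\arg\min_\mu\{M\hat f_{K+1}(\mu)+\frac12\|\mu-\hat z_{K+1}\|_2^2\}$.

## Results

In the original units, let

$$
\mathcal E=G\big(\sigma+\sqrt{mN\log 2m}\,\big)\sqrt{\min\{m,\log(eN/\sigma)\}}. \tag{5}
$$

Under Assumption 1, Theorem A.1 shows that Algorithm 1 with $\eta=1/\mathcal E$ satisfies

$$
\mathbb E[\mathrm{Gap}]\le C\mathcal E,\qquad\mathbb E[\mathrm{Vio}]\le(C+8\|\mu^*\|_2)\,\mathcal E,
$$

where $C$ is an absolute constant. Theorem B.1 gives the lower bound. Together they determine the minimax value of $\mathbb E[\mathrm{Gap}+\mathrm{Vio}]$ over instances with $G=1$, gains in $[-1,1]$, and $\|\mu^*\|_2\le1$, once $N$ exceeds an absolute constant (Table 2).

**Table 2.** Minimax Loss

| Regime | Order | Constants depend on |
|---|---|---|
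| Any $1\le\sigma\le N$ | $\sqrt N+\sigma$ | $m$ only |
| $\sqrt{mN\log 2m}\le\sigma\le N$ | $\sigma\sqrt{\min\{m,\log(eN/\sigma)\}}$ | Nothing |

Both the new delay measure and a change of algorithm are necessary. No bound in terms of the average delay alone improves on $\sqrt{\bar dN}$ (Remark B.1). Dual gradient descent with any constant step size can lose order $\sqrt{\sigma N}$, even when every delay is below $\sigma$ (Proposition B.1).

The improvement has costs. Algorithm 1 stores the menus of fixed requests, whereas the earlier method needs only their realized resource use. Our analysis assumes exact computation, and the first case of (3) involves a nonconvex maximization and an integral in $m$ dimensions. We claim no running time polynomial in $m$. Finally, the coefficient of $\sqrt N$ in (5) grows faster with $m$ than in the earlier analysis, and we do not claim that it is optimal.

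## Conclusion

For i.i.d. requests, a fixed number of constraints, and a known backlog bound, the cost of waiting for decisions to be fixed is additive and linear in that bound. This remains true when an adversary decides which requests wait. For large backlogs, the cost grows like $\sqrt m$ until $m$ reaches order $\log(eN/\sigma)$, and then it levels off. We leave open whether the same rates can be achieved from realized resource use alone.

## Appendix A. Proof of the Upper Bound

We first reduce the loss to a linear regret with one term per epoch (Proposition A.1). Propositions A.2 and A.3 control the estimates, and Proposition A.4 bounds the regret of the reference prices. Theorem A.1 combines them. We work in the rescaled units, so $\|a\|_2\le\|a\|_1\le1$. The letter $C$ denotes absolute constants.

### A.1. Problem Reformulation

Let $\psi,\alpha,\beta$ be the expectations of $\psi_\omega,\alpha_\omega,\beta_\omega$ under $\mathcal P$. Set

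$$f^*=\min(\psi+h),\qquad f=\psi+h-f^*.$$

Then $f$ is nonnegative and $(1/N)$-strongly convex, and $\partial f=\partial h-\alpha$. Since $\psi_\omega\ge\phi_\omega-\delta/2$, we have $f^*\ge\mathrm{OPT}-\delta/2$.

**Proposition A.1.** *For $\mu,u\ge0$ and $\nu\in\partial h(\mu)$,*

$$f^*-\beta(\mu)+\langle\alpha(\mu),u\rangle-h(u)\le\langle\nu-\alpha(\mu),\mu-u\rangle-f(\mu).$$

**Proof.** By (2), $\beta(\mu)\ge\psi(\mu)+\langle\alpha(\mu),\mu\rangle$. Substitute $\psi(\mu)=f(\mu)+f^*-h(\mu)$ and use $h(\mu)-h(u)\le\langle\nu,\mu-u\rangle$. □

Until the proof of Theorem A.1, assume $\theta\le N/20$. For $0\le k\le K$, define

$$\ell_k=n_k(\nu_k-\alpha(\mu_k))\in n_k\partial f(\mu_k),\qquad z_0=0,\qquad z_{k+1}=z_k-\ell_k .$$

Note that $\|\ell_0\|_1\le\theta$, and that $z_{k+1}$ is determined before the first request of epoch $k$ arrives.

### A.2. Estimation from Fixed Requests

The next bound is uniform over prices. It therefore applies to a price that the adversary has influenced.

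**Proposition A.2.** *Let $g$ be a deterministic, closed, proper, $(1/N)$-strongly convex function. For $n\le N$ independent menus from $\mathcal P$, let $A(\mu)=\sum_{i=1}^n\alpha_{\omega_i}(\mu)$ and*

$$Z=\sup_{\mu,\ \nu\in\partial g(\mu)}\Big(\|A(\mu)-n\alpha(\mu)\|_1-\tfrac1{20}\|n\nu-A(\mu)\|_1\Big)^+ .$$

*If $C_0$ is large enough, then $\mathbb P(Z>\theta)\le C(n/N)^4$ and $\mathbb EZ^4\le C\theta^4$.*

**Proof.** Take an independent copy $(\omega_i')$ of the sample, with sum $A'$, and put $b=2n\nu-A(\mu)-A'(\mu)$. Then $2\|n\nu-A\|_1\ge\|b\|_1-\|A-A'\|_1$. By Jensen's inequality, $Z\le\mathbb E[Y\mid(\omega_i)]$, where

$$Y=\sup_{\mu,\nu}\Big(2\|A(\mu)-A'(\mu)\|_1-\tfrac1{40}\|b\|_1\Big)^+ .$$

Exchanging $\omega_i$ and $\omega_i'$ leaves $b$ unchanged. The law of $Y$ is thus preserved if we replace $A-A'$ by $\sum_i\epsilon_i(\alpha_{\omega_i}-\alpha_{\omega_i'})$, with independent uniform signs $\epsilon_i$. Condition on both samples.

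Adding the optimality inequalities for (2) at two prices gives $-\langle\Delta\alpha_\omega,\Delta\mu\rangle\ge\delta\|\Delta\alpha_\omega\|_2^2$, where $\Delta$ denotes a difference. For two pairs $(\mu,\nu)$, it follows that

$$\langle\Delta b,\Delta\mu\rangle\ge\frac{2n}N\|\Delta\mu\|_2^2+\delta\sum\|\Delta\alpha_\omega\|_2^2,$$

where the sum runs over all $2n$ menus. Hence

$$\sum\|\Delta\alpha_\omega\|_2^2\le\frac{N^2\|\Delta b\|_1^2}{8n\theta^2}. \tag{A.1}$$

For $j\ge0$, let $\mathcal T_j\subset[-2,2]^n$ consist of $0$ and the vectors $(\langle w,\alpha_{\omega_i}(\mu)-\alpha_{\omega_i'}(\mu)\rangle)_{i\le n}$, where $w\in\{\pm1\}^m$ and $(\mu,\nu)$ satisfies $\|b\|_1\le2^j\theta$. By (A.1), two such vectors with the same $w$ are at Euclidean distance at most $\sqrt mN\|\Delta b\|_1/(\sqrt n\,\theta)$. The volume bound for nets in an $\ell_1$ ball then bounds the Euclidean covering numbers:

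$$\mathcal N(\mathcal T_j,s\sqrt n)\le1+2^m\Big(1+\frac{2^{j+1}\sqrt mN}{ns}\Big)^m .$$

We use the tail form of Dudley's inequality (Vershynin 2018, Theorem 8.1.6). For a bounded set $\mathcal T\subset\mathbb R^n$ containing $0$ and any $t\ge0$, with probability at least $1-2e^{-t^2}$,

$$\sup_{y\in\mathcal T}\sum_i\epsilon_iy_i\le C\int_0^\infty\sqrt{\log\mathcal N(\mathcal T,s)}\,ds+Ct\operatorname{diam}\mathcal T .$$

The set $\mathcal T_j$ has diameter at most $4\sqrt n$. Because $n\log(N/n)\le N$, its entropy integral is at most

$$C\sqrt{nm\,(j+\log(2mN/n))}\le C\theta\sqrt{j+1}/C_0,$$

with $C$ independent of $C_0$. Apply the inequality with $t+j$ in place of $t$, take a union bound, and choose $C_0$ large. With probability at least $1-Ce^{-t^2}$,

$$\sup_{y\in\mathcal T_j}\sum_i\epsilon_iy_i\le2^j\theta/160+Ct\sqrt n\qquad\text{for all }j\ge0 .$$

Considering separately $\|b\|_1\le\theta$ and the shells $2^{j-1}\theta<\|b\|_1\le2^j\theta$, we obtain $Y\le\theta/80+Ct\sqrt n$ on this event. Integration and Jensen's inequality yield $\mathbb E[((Z-\theta/2)^+)^8]\le Cn^4$. Both claims follow, since $\theta^2\ge N$. □

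For $1\le k\le K$, let $Z_k$ be this variable for $g=h$ and *all* requests of epoch $k-1$. At most $\sigma\le\theta$ of them are missing from $I_k$. Thus, for every $\nu\in\partial h(\mu)$, the corresponding vectors $\ell=n_k(\nu-\alpha(\mu))$ and $\hat\ell=n_k(\nu-\hat\alpha_k(\mu))$ satisfy

$$\|\ell-\hat\ell\|_1\le8(2\theta+Z_k)+\|\hat\ell\|_1/20 . \tag{A.2}$$

For $1\le k\le K+1$, put $t_k=\sum_{j<k}n_j$ and $Z_k'=\|\sum_{i\le t_k}a_i-\sum_{j<k}n_j\alpha(\mu_j)\|_1$. Then

$$\|\hat z_k-z_k\|_1\le\sigma+Z_k' . \tag{A.3}$$

The vector in $Z_k'$ is a sum of martingale differences, each of $\ell_1$ norm at most $2$. For $y\ge\theta$, Azuma's inequality and a union bound over sign vectors give

$$\mathbb P(Z_k'>y)\le2^me^{-y^2/(8t_k)}\le e^{-y^2/(16t_k)}.$$

In particular, $\mathbb E(Z_k')^2\le C\theta^2$.

Call epoch $k\in\{1,\dots,K\}$ *good* if $\max\{Z_k,Z_k'\}\le\theta$. Let $T\in\{0,\dots,K\}$ be the largest index such that epochs $1,\dots,T$ are all good. Summing the failure probabilities, and combining (4) with (A.2), we get

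$$\mathbb P(T<k)\le C(n_k/N)^4,\qquad\mathbb E\|\ell_k\|_1^4\le C\theta^4\qquad(1\le k\le K). \tag{A.4}$$

For $k\ge0$, define the population penalties

$$P_k(u)=\min_\mu\{n_kf(\mu)+r\|u-\mu\|_\infty\},\qquad\Phi_k=\sum_{j=0}^k4^{k-j}P_j .$$

Each $P_k$ is convex, nonnegative, and $r$-Lipschitz for the $\ell_\infty$ norm. Moreover, $\Phi_{k+1}=4\Phi_k+P_{k+1}$ and $\Phi_k\le2n_kf$.

**Proposition A.3.** *For $1\le k\le T$ and all $u\in\mathbb R^m$:*

(a) $\|\ell_k\|_1\le r$, $\ \|\hat z_k-z_k\|_1\le r$, *and* $\langle\ell_k,\mu_k-x_k\rangle\le0$;

(b) $\langle\ell_k,u-x_k\rangle\le P_k(u)$;

(c) $\Phi_{k-1}-P_k\le\Psi_k\le\Phi_{k+1}$.

**Proof.** In a good epoch, the right side of (A.2) is at most $(r+\|\hat\ell\|_1)/20$. Therefore

$$\|\ell\|_1\le r\ \Longrightarrow\ \|\hat\ell\|_1\le9r/8\ \Longrightarrow\ \|\ell-\hat\ell\|_1\le r/8 . \tag{A.5}$$

Part (a) follows from (4), (A.3), and (A.5).

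If $\ell\in n_k\partial f(\mu)$, then $f\ge0$ gives $\langle\ell,u-\mu\rangle\le n_kf(\mu')+\|\ell\|_1\|u-\mu'\|_\infty$ for every $\mu'$. Hence

$$\langle\ell,u-\mu\rangle\le\max\{1,\|\ell\|_1/r\}\,P_k(u). \tag{A.6}$$

Together with (a), this proves (b).

For (c), take a pair $(\mu,\hat\ell)$ in the definition of $D_k$. By (A.5), the corresponding $\ell$ is within $r/8$ of $\hat\ell$ and has norm at most $5r/4$. So (A.6) gives $D_k\le\frac54P_k$. This holds in every good epoch, and hence $\Psi_k\le4\Phi_k\le\Phi_{k+1}$.

Next, let $\mu$ attain $P_k(u)$. By optimality, some $\ell\in n_k\partial f(\mu)$ has $\|\ell\|_1\le r$ and $\langle\ell,u-\mu\rangle=r\|u-\mu\|_\infty$. By (A.5), the corresponding $\hat\ell$ is admissible in $D_k$, and $D_k(u)\ge\frac34r\|u-\mu\|_\infty$. Also,

$$P_{k-1}(u)\le n_{k-1}f(\mu)+r\|u-\mu\|_\infty\le P_k(u)/8+r\|u-\mu\|_\infty .$$

It follows that $3D_k\ge2P_{k-1}-P_k/4$. Summing these inequalities over epochs $j\le k$ with weights $4^{k-j}$ gives

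$$\Psi_k\ge2\Phi_{k-1}-\Phi_k/4=\Phi_{k-1}-P_k/4 .\qquad□$$

### A.3. Regret of the Reference Prices

The function $V_\Phi$ is convex, and it decreases when $\Phi$ increases. For almost every $\zeta$, its maximizer $u_\Phi(\zeta)$ is unique and equals $\nabla V_\Phi(\zeta)$. Differentiating either the integrand or the density gives

$$\nabla W_\Phi(z)=\mathbb E\,u_\Phi(z+\xi)=\tau^{-1}\mathbb E[V_\Phi(z+\xi)\operatorname{sign}\xi]. \tag{A.7}$$

We repeatedly use the following *shift bound*: a translation of $\ell_1$ length at most $2r$ changes the density of $\xi$ by a factor of at most $e^{2r/\tau}<1.05$. In this subsection, expectations are over $\xi$ only.

The next lemma compares the effect of omitting a convex penalty with the effect of adding it. It lets us charge the part of the penalty that cannot yet be observed to a decrease in the potential $W$.

**Lemma A.1.** *Let $\Phi$ be convex and Lipschitz. Let $P\ge0$ be convex and $r$-Lipschitz for the $\ell_\infty$ norm. Then, pointwise,*

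$$W_{\Phi-P}-W_\Phi\le1.05\,(W_\Phi-W_{\Phi+P}).$$

**Proof.** Mollification preserves the hypotheses and converges uniformly, and $|W_\Phi-W_{\Phi'}|\le\sup|\Phi-\Phi'|$. We may therefore assume that $\Phi$ and $P$ are smooth.

Fix $z$ and let $p$ be the density of $z+\xi$. Put $F_\pm=\frac12\|\cdot\|_2^2+\Phi\pm P$ and $u_\pm=u_{\Phi\pm P}(z+\xi)$. Evaluating the objective of $V_\Phi$ at $u_-$ and at $u_+$ shows that

$$(W_{\Phi-P}-W_\Phi)(z)\le\mathbb EP(u_-),\qquad\mathbb EP(u_+)\le(W_\Phi-W_{\Phi+P})(z).$$

The point $u_-$ satisfies $\nabla F_-(u_-)=z+\xi$ and lies in $\Gamma=\{u:\nabla^2F_-(u)\succeq0\}$. On $\Gamma$ we have $0\preceq\nabla^2F_-\preceq\nabla^2F_+$, and everywhere $\|\nabla F_+-\nabla F_-\|_1\le2r$. Since $P\ge0$, the area formula and the shift bound give

$$\mathbb EP(u_-)\le\int_\Gamma P\,p(\nabla F_-)\det\nabla^2F_-\,du\le1.05\int_{\mathbb R^m}P\,p(\nabla F_+)\det\nabla^2F_+\,du .$$

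The last integral equals $\mathbb EP(u_+)$, because $\nabla F_+$ is a diffeomorphism of $\mathbb R^m$. □

**Proposition A.4.** *On every sample path and for every $u\ge0$,*

$$\sum_{k=0}^T\langle\ell_k,\mu_k-u\rangle\le\tfrac12\|u\|_2^2+16n_Kf(u)+C\theta^2\min\{m,K+1\}.$$

**Proof.** By Proposition A.3(a), the left side is at most

$$\sum_{k=0}^T\langle\ell_k,x_k\rangle+\langle z_{T+1},u\rangle. \tag{A.8}$$

If $m>K$, then $\|x_k-z_k\|_2\le r$, and so

$$\langle\ell_k,x_k\rangle\le\tfrac12\|z_k\|_2^2-\tfrac12\|z_{k+1}\|_2^2+\tfrac32r^2 .$$

Hence (A.8) is at most $\frac12\|u\|_2^2+\frac32r^2(K+1)$, as required.

Now let $m\le K$. Write $W_k=W_{\Phi_k}$ and define

$$\gamma_k=(W_{k-1}-W_k)(z_k)\ge0,\qquad\varepsilon_k=\langle\ell_k,x_k-\nabla W_k(z_{k+1})\rangle .$$

For $1\le k\le T$, convexity of $W_k$ gives

$$\langle\ell_k,x_k\rangle+W_k(z_{k+1})\le W_{k-1}(z_k)-\gamma_k+\varepsilon_k . \tag{A.9}$$

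We split $\varepsilon_k$ into the error from estimating the penalty and the error from the shift in $z$.

For the first error, both $\Psi_k$ and $\Phi_k$ lie between $\Phi_{k-1}-P_k$ and $\Phi_{k+1}$. Therefore

$$
\begin{aligned}
\langle\ell_k,x_k-\nabla W_k(\hat z_k)\rangle
&\le\tfrac1{50}\,(W_{\Phi_{k-1}-P_k}-W_{k+1})(\hat z_k)\\
&\le\tfrac{2.05}{50}\,(W_{k-1}-W_{k+1})(\hat z_k)\\
&\le0.05\,(\gamma_k+\gamma_{k+1}).
\end{aligned}\tag{A.10}
$$

The first inequality uses (A.7) and $\|\ell_k\|_1\le\tau/50$. The second uses Lemma A.1 and $\Phi_{k-1}+P_k\le\Phi_k$. The third applies the shift bound to the nonnegative functions $V_{\Phi_{k-1}}-V_{\Phi_k}$ and $V_{\Phi_k}-V_{\Phi_{k+1}}$.

For the second error, let $U=u_{\Phi_k}(z_{k+1}+\xi)$ and $H=\langle\ell_k,U-x_k\rangle$. Then $\mathbb EH=-\varepsilon_k$, so $\mathbb E|H|=2\mathbb EH^++\varepsilon_k$. Proposition A.3(b), the inequality $\Phi_{k-1}\le\Phi_k-P_k$, and the shift bound give, in turn,

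$$\mathbb EH^+\le\mathbb EP_k(U)\le(W_{k-1}-W_k)(z_{k+1})\le1.05\,\gamma_k .$$

Since $\|\hat z_k-z_{k+1}\|_1\le2r$, the ratio of the densities of $\hat z_k+\xi$ and $z_{k+1}+\xi$ is within $0.05$ of $1$. Thus

$$\langle\ell_k,\nabla W_k(\hat z_k)-\nabla W_k(z_{k+1})\rangle\le0.05\,\mathbb E|H|\le0.05\,(2.1\gamma_k+\varepsilon_k). \tag{A.11}$$

Adding (A.10) and (A.11) and rearranging yields $\varepsilon_k\le(\gamma_k+\gamma_{k+1})/2$. Now sum (A.9), and use $W_{T+1}(z_{T+1})=W_T(z_{T+1})-\gamma_{T+1}$ and $x_0=0$:

$$\sum_{k=0}^T\langle\ell_k,x_k\rangle+W_{T+1}(z_{T+1})\le W_0(z_1)\le\tfrac12\mathbb E\|z_1+\xi\|_2^2\le\tfrac12\theta^2+m\tau^2 .$$

Because $\mathbb E\xi=0$, we have $W_{T+1}(z_{T+1})\ge\langle z_{T+1},u\rangle-\frac12\|u\|_2^2-\Phi_{T+1}(u)$. Finally, $\Phi_{T+1}\le16n_Kf$, which gives the required bound on (A.8). □

### A.4. Regret and Constraint Violation

**Theorem A.1.** *Under Assumption 1, for every $\eta>0$, Algorithm 1 satisfies*

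$$\mathbb E[\mathrm{Gap}]\le C\eta\,\mathcal E^2,\qquad\mathbb E[\mathrm{Vio}]\le\frac{8\|\mu^*\|_2}\eta+C\mathcal E$$

*in the original units, where $\mathcal E$ is defined in (5). In particular, for fixed $m$, $G$, and $\|\mu^*\|_2$, the choice $\eta=1/\mathcal E$ makes both bounds $O(\sqrt N+\sigma)$.*

**Proof.** Rescaling divides Gap by $\eta G^2$, divides Vio and $\mathcal E$ by $G$, and divides $\mu^*$ by $\eta G$. It thus suffices to treat $G=\eta=1$. We will show that

$$N\cdot\mathrm{OPT}-\mathbb E\sum_iv_i+\tfrac18\mathbb E[\mathrm{Vio}^2]\le C\mathcal E^2 . \tag{A.12}$$

The gap bound then follows from $Q^*\le\sum_i\phi_{\omega_i}(\mu^*)$. Moreover, $\sum_iv_i\le\sum_i\phi_{\omega_i}(\mu^*)+\|\mu^*\|_2\mathrm{Vio}$. So (A.12) implies $y^2\le8\|\mu^*\|_2\,y+C\mathcal E^2$ for $y=\mathbb E[\mathrm{Vio}]$, which gives the violation bound.

If $\theta>N/20$, then (A.12) holds because $\beta(0)\ge\mathrm{OPT}-\delta/2$ and $\mathrm{Vio}\le N<20\theta$. Assume from now on that $\theta\le N/20$.

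*The learning epochs.* Let $\mu^\circ$ minimize $f$, so that $f(u)\ge\|u-\mu^\circ\|_2^2/(2N)$. Split $\mu_k-u$ at $\mu^\circ$ and apply Young's inequality to each part:

$$\langle\ell_k,\mu_k-u\rangle\le n_kf(\mu_k)+n_kf(u)+\frac N{n_k}\|\ell_k\|_2^2 .$$

Use this for $k>T$ and Proposition A.4 for $k\le T$. Since $16n_K+\sum_{k\le K}n_k\le M$, every $u\ge0$ satisfies

$$R(u):=\sum_{k=0}^K\big[\langle\ell_k,\mu_k-u\rangle-n_kf(\mu_k)\big]\le\tfrac12\|u\|_2^2+Mf(u)+B, \tag{A.13}$$

where

$$B=C\theta^2\min\{m,K+1\}+\sum_{k=T+1}^K\frac N{n_k}\|\ell_k\|_2^2 .$$

By (A.4) and the Cauchy–Schwarz inequality, the last sum has expectation at most $C\theta^2\sum_{k\le K}n_k/N\le C\theta^2$. As $K+1\le\log(eN/\sigma)$, we conclude that $\mathbb EB\le C\mathcal E^2$.

*The last epoch.* Write $\mu,z,\hat z,\hat\alpha$ for the quantities with index $K+1$. By Step 4, some $\nu\in\partial h(\mu)$ satisfies $M(\nu-\hat\alpha(\mu))+\mu-\hat z=0$. Put

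$$\ell=M(\nu-\alpha(\mu)),\qquad\chi=\ell+\mu-z=M(\hat\alpha(\mu)-\alpha(\mu))+\hat z-z .$$

The vector $z$ is determined before the requests of epoch $K$ arrive. We may therefore apply Proposition A.2 conditionally to those requests, with $g=h+\|\cdot-z\|_2^2/(2M)$. Let $A$ and $Z$ be as defined there. The vector

$$\nu'=\nu+(\mu-z)/M=\hat\alpha(\mu)+(\hat z-z)/M$$

belongs to $\partial g(\mu)$, and $\|n_K\nu'-A(\mu)\|_1\le\sigma+\|\hat z-z\|_1$. Hence

$$n_K\|\hat\alpha(\mu)-\alpha(\mu)\|_1\le2\sigma+Z+\|\hat z-z\|_1 .$$

With $M\le160n_K$ and (A.3), this gives $\mathbb E\|\chi\|_2^2\le C\theta^2$.

*Combining the epochs.* We have $R(u)=R(\mu)-\langle z,\mu-u\rangle$. Applying (A.13) at the point $\mu$ gives

$$
\begin{aligned}
R(u)+\langle\ell,\mu-u\rangle-Mf(\mu)&\le B+\tfrac12\|\mu\|_2^2+\langle\chi-\mu,\mu-u\rangle\\
&=B+\tfrac12\|u\|_2^2-\tfrac12\|\mu-u\|_2^2+\langle\chi,\mu-u\rangle\\
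&\le B+\tfrac12\|u\|_2^2+\tfrac12\|\chi\|_2^2 .
\end{aligned}
$$

Let $\bar V$ and $\bar A$ be the sums, over all rounds, of $\beta$ and $\alpha$ at the price in force. Summing Proposition A.1 over the rounds now yields

$$Nf^*-\bar V+\langle\bar A,u\rangle-\|u\|_2^2\le B+\tfrac12\|\chi\|_2^2\qquad\text{for all }u\ge0 .$$

Take $u=\bar A^+/2$, so that the terms in $u$ sum to $\frac14\|\bar A^+\|_2^2$. Each price is chosen before the requests to which it applies. Therefore $\mathbb E\bar V=\mathbb E\sum_iv_i$ and $\mathbb E\|\sum_ia_i-\bar A\|_2^2\le N$. The latter implies $\mathbb E[\mathrm{Vio}^2]\le2\mathbb E\|\bar A^+\|_2^2+2N$. Together with $Nf^*\ge N\cdot\mathrm{OPT}-\theta^2/2$, this proves (A.12). □

## Appendix B. Proofs of the Lower Bounds

### B.1. Arbitrary Policies

**Theorem B.1.** *There are absolute constants $\kappa>0$ and $N_0$ with the following property. For all $m\ge1$, $N\ge N_0$, $\sigma\in\{1,\dots,N\}$, and every policy in our model, some distribution and adversary satisfy Assumption 1 with $G=1$, gains in $[0,1]$, and $\|\mu^*\|_2\le1$, and force*

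$$\mathbb E[\mathrm{Gap}+\mathrm{Vio}]\ge\kappa\Big(\sqrt N+\sigma\sqrt{\min\{m,\log(eN/\sigma)\}}\Big).$$

**Proof.** We give one construction for each term. Every menu contains the null option $(0,0)$, so Problem (1) is feasible. A menu has at most one other option, and choosing it is called accepting.

*The delay term.* Let $L=\min\{m,\lfloor\log_2(2N/\sigma)\rfloor\}$ and $w=1/(2\sqrt L)$. For $1\le k\le L$, set $p_k=2^{-k-2}$ and $T_k=2^{k-1}\sigma\le N$. Draw $s\in\{0,1\}^L$ uniformly. Given $s$, a request has one of the following labels, where $\mathbf e_k$ is the $k$th unit vector:

- *demand $k$*, with probability $p_k$ and option $(w,\mathbf e_k)$;
- *marker $k$*, with probability $2p_k$ and option $(0,-s_k\mathbf e_k)$;
- *empty*, with the remaining probability and only the null option.

The vector with coordinates $w(1-s_k)$ for $k\le L$, and zero otherwise, is an optimal price of norm at most $1$.

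The adversary holds each marker $k$ that arrives by round $T_k$ until the end of that round, and fixes all other requests at once. Whenever this would leave $\sigma+1$ requests pending, it fixes the oldest held marker of smallest index. This rule depends only on the labels.

Let $X_k$, $Y_k$, and $B_k$ count the demands, markers, and accepted demands of index $k$. Then $Q^*=w\sum_ks_k\min\{X_k,Y_k\}$. The nonnegative vector with coordinates $2w(1-s_k)$ has norm at most $1$, so $\mathrm{Vio}\ge2w\sum_k(1-s_k)B_k$. Therefore

$$\mathrm{Gap}+\mathrm{Vio}\ge w\sum_{k=1}^L\big[s_k(X_k-B_k)+(1-s_k)B_k-(X_k-Y_k)^+\big]. \tag{B.1}$$

The first two terms in the bracket count *mistakes*: demands rejected when $s_k=1$ or accepted when $s_k=0$.

Fix a round $i\le T_k$. The expected number of earlier markers of index at least $k$ is at most $4p_kT_k=\sigma/2$. With probability at least $1/2$ there are at most $\sigma$ of them, and then no marker $k$ has been fixed. Independently, request $i$ is a demand $k$ with probability $p_k$. When both events occur, the information available to the policy does not depend on $s_k$, so it makes a mistake with probability $1/2$. The expected number of mistakes of index $k$ is thus at least $T_kp_k/4=\sigma/32$.

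The variable $Y_k-X_k$ has mean $\lambda=Np_k$ and variance at most $3\lambda$. The inequality $x^+\le(x+\lambda)^2/(4\lambda)$ gives $\mathbb E(X_k-Y_k)^+\le3/4$. For $\sigma\ge48$, the expectation of the right side of (B.1) is therefore at least $\sigma\sqrt L/128$. Some fixed $s$ achieves this bound. For $\sigma<48$ we have $\sigma\sqrt L\le48\sqrt N$, so the next construction suffices.

*The statistical term.* This part adapts a familiar construction with a rare middle type (see Arlotto and Gurvich 2019). It uses one resource and no delays. A request is *low*, with option $(1/2,1)$, with probability $1/(4\sqrt N)$. Otherwise it is equally likely to be *high*, with option $(1,1)$, or a *supply*, with option $(0,-1)$. There is an optimal price in $[0,1]$.

Let $U$ be the number of supplies minus the number of high requests. Let $X$ and $B$ count the low requests and the accepted low requests. Cancelling Vio accepted high or low requests restores feasibility at a cost of at most Vio, so $\mathrm{Gap}+\mathrm{Vio}\ge0$ always. If $U\le0$, then $Q^*$ is the number of supplies, and $\mathrm{Gap}+\mathrm{Vio}\ge B/2$. If $U\ge X$, then accepting everything is feasible, and $\mathrm{Gap}\ge(X-B)/2$.

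Fix $i\le N/2$. By the inequalities of Chebyshev and Markov, with probability at least $3/4$ the first $i-1$ rounds contribute at most $2\sqrt N$ to $U$ in absolute value, and at most $\sqrt N$ to $X$. Condition on such a history, on a low request in round $i$, and on its decision.

By the central limit theorem, for $N\ge N_0$ the later contribution to $U$ exceeds $5\sqrt N$ with probability at least an absolute constant. By symmetry, it is below $-5\sqrt N$ with the same probability. The later contribution to $X$ exceeds $\sqrt N$ with probability $O(N^{-1/2})$. Thus, for large $N_0$, each of the events $\{U\le0\}$ and $\{U\ge X\}$ has conditional probability at least some absolute $\kappa'>0$.

Either decision therefore contributes at least $\kappa'/2$ in expectation to the bounds above. Summing over $i\le N/2$ gives a lower bound of order $\sqrt N$. The larger of the two lower bounds is at least half their sum. □

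**Remark B.1.** Run the first construction with $L=1$ and $\sigma\ge48$. The total delay is at most $\sigma^2$, and the expected loss is at least $\sigma/128$. Thus the order $\sqrt{\bar dN}$ cannot be improved when only a bound $\bar d\in[1,N]$ on the average delay is given.

### B.2. Delayed Dual Gradient Descent

The algorithm of Chen et al. (2024) starts at $\mu=0$ and selects an option that maximizes $v-\langle a,\mu\rangle$. When request $i$ is fixed, it replaces $\mu$ by $(\mu+\eta a_i)^+$.

**Proposition B.1.** *For every $\sigma\in\{1,\dots,N\}$ and every step size $\eta>0$, there is an instance with $m=G=1$, gains in $[-1,1]$, $\mu^*\le1$, and all delays below $\sigma$, on which this algorithm has $\mathrm{Gap}+2\,\mathrm{Vio}\ge\sqrt{\sigma N}/8$.*

**Proof.** Divide the rounds into blocks of length $\sigma$, and fix each request at the end of its block. Every menu is $\{(p,1),(-p,-1),(b,0)\}$, so $\mu^*=p$ is optimal and $Q^*\ge Nb$. Put $s=\eta\sigma$.

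If $s\le1/2$, take $b=s/4$ and let $p\in[1/2,1]$ be an odd multiple of $s/2$. The prices used are multiples of $s$, so the third option is never selected. The price rises past $p$ and then alternates between $p-s/2$ and $p+s/2$. Hence $\mathrm{Vio}=\sum_ia_i\ge\min\{N,1/(4\eta)\}$, and the total gain is $p\,\mathrm{Vio}$. It follows that

$$\mathrm{Gap}+2\,\mathrm{Vio}\ge\eta\sigma N/4+\min\{N,1/(4\eta)\}\ge\sqrt{\sigma N}/2 .$$

If $s>1/2$, take $p=1/4$ and $b=1/8$. The price alternates between $0$ and $s$, and again the third option is never selected. The total gain is at most Vio, so $\mathrm{Gap}+2\,\mathrm{Vio}\ge N/8$. □
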